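\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cV}{\mathcal V}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Shape regularity under feature subsampling:\\ the best rates a regression tree can reach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression tree estimates Lipschitz functions at the optimal rate when it keeps its cells shape regular, which it can do by cutting their long sides. Inside a random forest, however, each node may only use $q$ random coordinates out of $d$, so the required cut is sometimes forbidden. We determine what the \emph{best} splitting and stopping rule achieves under this constraint. The answer depends on one number, the largest root $c_*$ of $(d-q)2^c+q2^{-(d-1)c}=d$. Uniform consistency is possible if and only if $q\ge d/2$. For $d/2<q<d$, the optimal sup-norm exponent of an honest tree is $1/(d_*+2)$, where $d_*=dc_*/(c_*-1)$ acts as an effective dimension. With two candidates out of three, $d_*\approx 9.7$. Withholding a single coordinate per node already puts the minimax sup-norm rate out of reach of every tree, honest or not. Integrated errors are more forgiving: for trees independent of the sample and without negligible leaves, the minimax $L_p$ rate is attainable exactly when $p<(d+2)\max(1,c_*)$. Finally, two candidates suffice for a forest to be optimal in sup-norm, and for $2\le q<d/2$ we find the order of the number of trees that this forest requires.
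\end{abstract}

\section{Introduction}

Let $g(x)=\EE[Y\mid X=x]$ be a Lipschitz regression function on $[0,1]^d$, to be estimated from $n$ independent observations. The minimax rate is $n^{-1/(d+2)}$ for integrated errors and $(\log n/n)^{1/(d+2)}$ for the uniform error \cite{stone}. A regression tree \cite{cart} cuts the cube recursively along the coordinate axes and averages the responses in each leaf. In a random forest \cite{breiman}, the trees are subject to \emph{feature subsampling}: every node draws $q$ coordinates at random, where $q$ is the parameter known as \texttt{mtry}, and must be cut along one of them.

Bettinger, Portier and Saumard \cite{bps} relate the optimality of such estimators to \emph{shape regularity}, the requirement that the volume of a cell be comparable to the $d$-th power of its diameter. They show that this property fails for blind trees, whose directions are random and independent of the cut positions. They attribute the failure to the lack of a mechanism that corrects elongated cells, and they build a tree with such a mechanism that is optimal in sup-norm. Their correction relies on the longest side being always available. The same freedom is used by squarish $k$-d trees \cite{squarish} and Mondrian trees \cite{mondrian}, while the minimax forests of \cite{zhang} replace independent feature sampling by a balanced schedule of directions.

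The negative results we know of concern particular rules. Centered forests have a sub-optimal $L_2$ rate \cite{biau,klusowski}. Centered and uniform trees are not shape regular \cite{bps2}. CART can converge very slowly in sup-norm because the noise attracts its cuts to the edges \cite{ckt}. Closest to our work, Bladt and Lemvig \cite[Proposition 2.23]{bladt} show that a centered tree which selects some coordinate with probability below $1/2$ has, with positive probability, a leaf that is never cut along it. They obtain uniform consistency by forcing periodic cuts, which feature subsampling does not allow.

This leaves open whether the fault lies with these rules or with subsampling itself: \emph{how much of the shape of the cells can be corrected, by any rule at all, when each node sees only $q$ random directions?} We treat this as a control problem in which the direction among the candidates, the position of the cut and the decision to stop are all free. We obtain the following answers, with $c_*$ and $d_*$ as in the abstract.

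\begin{itemize}
\item[(i)] \emph{Uniform error} (Theorem \ref{th:sup}). Uniformly consistent trees exist if and only if $q\ge d/2$, and polynomial rates require $q>d/2$. In the range $d/2<q<d$, the best rate of an honest tree is $n^{-1/(d_*+2)+o(1)}$. For every $q<d$, every tree misses the minimax rate by a power of $n$, even if it uses the responses and the data are noiseless.
\item[(ii)] \emph{Integrated error} (Theorem \ref{th:lp}). For trees independent of the sample whose leaves have volume at least of order $1/n$, we find the optimal $L_p$ exponent for all $p$. The minimax rate is attainable, without logarithmic loss, if and only if $p<(d+2)\max(1,c_*)$. This covers $p=2$ and $q=1$, where the correction comes from the cut positions and the stopping rule alone.
\item[(iii)] \emph{Forests} (Theorem \ref{th:forest}). Halving the longer of two random sides gives the optimal mean squared error at every point. A forest of $M$ such trees has uniform error $O_\PP((\log n/n)^{1/(d+2)}+1/M)$, and the term $1/M$ is unavoidable when $q<d/2$.
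\end{itemize}

The main step is a geometric lower bound valid for all rules (Theorem \ref{th:geo}). Its proof adapts the additive and multiplicative martingales of branching random walks \cite{kingman,biggins} to a process whose steps are chosen by the algorithm. The matching upper bound concerns the multiple-choice allocation of balls into bins \cite{azar,berenbrink}. Exponential potentials are a standard tool there \cite{peres}, but we need the critical exponent rather than a sufficiently small one.

Section \ref{s:back} sets up the model. Section \ref{s:geo} studies the geometry of the cells, and Section \ref{s:rates} derives the rates of convergence. Applications are given in Section \ref{s:app} and open questions in Section \ref{s:persp}. The proofs are collected in the Appendix.

\section{Mathematical background}\label{s:back}

\subsection{Regression set-up}

Let $d\ge2$ and $\varepsilon=Y-g(X)$. The following assumptions, taken from the framework of \cite{bps}, are in force in all statistical statements.
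\begin{itemize}[leftmargin=3em]
\item[(D)] The pairs $(X_i,Y_i)$, $1\le i\le n$, are independent copies of $(X,Y)$.
\item[(X)] $X$ has a density on $[0,1]^d$ with values in $[f_-,f_+]\subset(0,\infty)$.
\item[(E)] $\EE[e^{t\varepsilon}\mid X]\le e^{t^2\sigma^2/2}$ for all $t\in\mathbb R$.
\item[(L)] $g$ is $L$-Lipschitz for the Euclidean norm.
\end{itemize}
Our lower bounds for trees hold at the single function $g_0(x)=1+\sum_kx_k$, a translate of the leading example of \cite{bps}. Some of them use the following model.
\begin{itemize}[leftmargin=3em]
\item[(G)] $g=g_0$, and $\varepsilon$ is independent of $X$ with law $\mathcal N(0,\sigma^2)$, $\sigma>0$.
\end{itemize}
For a hyper-rectangle $V$, we write $\lambda(V)$ for its volume, $h_+(V)$ for its largest side length and
\[
\gamma(V)=h_+(V)^d/\lambda(V)\ge1
\]
for its \emph{shape factor}. Shape regularity means that $\gamma$ is bounded. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d$, $q$, the law of $(X,Y)$ and the fixed parameters of the statement at hand. They never depend on the sample size, the depth or the number of trees.

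\subsection{Trees with $q$ candidate directions}

Throughout, $1\le q<d$ and
\[
r=1-q/d .
\]
Attach to the nodes of the infinite binary tree independent, uniformly distributed $q$-subsets of $\{1,\dots,d\}$, called \emph{candidate sets}. The candidate sets, the sample and an auxiliary random variable $\Theta$ are mutually independent.

\begin{definition}
A \emph{$q$-tree} starts from the cell $[0,1]^d$. Each node is either declared a leaf or cut in two, at any interior position, along a coordinate of its candidate set. The decision is a measurable function of the sample, of $\Theta$, and of the candidate sets of the node and its ancestors. The depth is bounded by a deterministic number, which may depend on $n$. The tree is \emph{honest} if its decisions do not depend on $Y_1,\dots,Y_n$.
\end{definition}

Since $\Theta$ may contain a second sample, honesty covers sample splitting. We identify nodes with their cells and write $\cV(x)$ for the leaf containing $x$. The estimator $\hat g_\cV(x)$ is the mean of the $Y_i$ with $X_i\in\cV(x)$, and is $0$ if there are none.

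\begin{example}[usual trees]
CART with $\texttt{mtry}=q$ is a $q$-tree. Centered, uniform and median trees, with a fresh uniform direction at each node, are $1$-trees.
\end{example}

\begin{example}[halving rule]
Cut the longest candidate side at its midpoint, breaking ties by the smallest index. The \emph{halving tree of depth $N$} stops all branches at depth $N$. For $q=1$ this is the centered tree.
\end{example}

\begin{example}[trimming rule]
Fix $\alpha\in(0,1/2)$. If some candidate side has length $h_+(V)$, cut it at its midpoint. Otherwise cut the first candidate side at relative position $\alpha$.
\end{example}

When one of the last two rules is run without stopping, $\cV_N(x)$ denotes the cell of depth $N$ containing $x$.

\section{Shape regularity with $q$ candidates}\label{s:geo}

\subsection{Leading example}

Call a node \emph{blocked} if its longest side (the first one, in case of ties) is not a candidate. This happens with probability $r$. Consider the halving rule on a cell with one side much longer than the others. If the cell is blocked, $\gamma$ is doubled. Otherwise $\gamma$ is divided by $2^{d-1}$. The mean of $\gamma^c$ is therefore multiplied by
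\[
\chi(c)=r2^c+(1-r)2^{-(d-1)c}.
\]
The function $\chi$ is strictly convex, with $\chi(0)=1$ and $\chi'(0)=(1-q)\log2$.

\begin{definition}
The \emph{shape index} $c_*\ge0$ is the largest root of $\chi(c)=1$. The \emph{effective dimension} is $d_*=dc_*/(c_*-1)$ if $c_*>1$, and $d_*=\infty$ otherwise.
\end{definition}

Heuristically, $\gamma$ has a Pareto tail of index $c_*$. The worst of $K$ cells of volume $1/K$ should then have $\gamma\approx K^{1/c_*}$, that is, $h_+\approx K^{-1/d_*}$. We show below that this prediction is correct and that no other rule improves on it. By Lemma \ref{lem:index}, $c_*>1$ if and only if $q>d/2$, and
\begin{equation}\label{eq:gap}
d_*>d+2 .
\end{equation}
Table \ref{tab} lists some values.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
$(d,q)$ & $(2,1)$ & $(3,2)$ & $(4,3)$ & $(5,3)$ & $(10,6)$ & $(10,9)$\\
\midrule
$c_*$ & $0$ & $1.45$ & $1.98$ & $1.30$ & $1.32$ & $3.32$\\
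$d_*$ & $\infty$ & $9.7$ & $8.1$ & $21.8$ & $41.1$ & $14.3$\\
\bottomrule
\end{tabular}
\caption{Shape index and effective dimension.}\label{tab}
\end{table}

\subsection{Two correction mechanisms}

The computation above ignores the possibility that several sides are long at once. The next result shows that these configurations do not change the exponent. Define the increasing concave function
\[
\theta(b)=-\log_2\big(r+(1-r)2^{-b}\big),\qquad b\ge0,
\]
and note that $\chi(c)=2^{c-\theta(dc)}$.

\begin{proposition}\label{pr:half}
Let $0<c\le b/d$ and $c<\theta(b)$. Under the halving rule,
\[
\sup_{x\in[0,1]^d}\EE\big[h_+(\cV_N(x))^b\big]\lesssim2^{-cN}.
\]
In particular, $\sup_{x,N}\EE[\gamma(\cV_N(x))^c]<\infty$ whenever $0<c<c_*$.
\end{proposition}

Moments of order less than one can be controlled through the cut positions, whatever the value of $q$. For an integer $\ell\ge0$, let $v_\ell(x)$ be the volume of the first cell $\cV_N(x)$ with $h_+\le2^{-\ell}$. The shape factor of that cell is at most $2^{-d\ell}/v_\ell(x)$. Let $U$ be uniform on $[0,1]^d$ and independent of everything else.

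\begin{proposition}\label{pr:trim}
For every $c\in(0,1)$, there is $\alpha\in(0,1/2)$ such that the trimming rule satisfies
\[
\sup_{\ell\ge0}\EE\big[(2^{-d\ell}/v_\ell(U))^c\big]<\infty .
\]
\end{proposition}

\subsection{The worst cell of the best tree}

A tree must shorten all its sides before it runs out of volume. To measure this, let
\[
H(v)=\max\{h_+(V): V\text{ is a leaf, or a node with }\lambda(V)<v\}.
\]
If all leaves have volume at least $v$, then $H(v)$ is just the longest side of a leaf. Without subsampling, the best possible order is $v^{1/d}$.

\begin{theorem}\label{th:geo}
\begin{itemize}
\item[(i)] Let $s>1/d_*$. As $v\to0$, $\PP(H(v)>v^s)\to1$, uniformly over all $q$-trees.
\item[(ii)] Under the halving rule, $\sup_xh_+(\cV_N(x))\to0$ almost surely if $q\ge d/2$. If $q>d/2$ and $s<1/d_*$, this supremum is at most $2^{-sN}$ with probability tending to one.
\item[(iii)] If $q<d/2$, then with probability at least $(d-2q)/(d-q)$, any given $q$-tree has a leaf whose first side has length one.
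\end{itemize}
\end{theorem}

Part (iii) is the observation of \cite{bladt}, which carries over directly to $q$-trees. Parts (i) and (ii) show that the halving rule with a fixed depth has the optimal exponent. Uneven cuts, adaptive stopping and knowledge of the data bring no polynomial gain.

\section{Optimal rates of convergence}\label{s:rates}

\subsection{Uniform error}

In asymptotic statements, a tree stands for a sequence of trees indexed by $n$.

\begin{theorem}\label{th:sup}
Write $\Delta_n=\sup_{x\in[0,1]^d}|\hat g_\cV(x)-g(x)|$.
\begin{itemize}
\item[(i)] If $g=g_0$, every $q$-tree satisfies $\PP(\Delta_n\ge n^{-s})\to1$ for all $s>1/d_*$.
\item[(ii)] If $q>d/2$ and \textup{(G)} holds, every honest $q$-tree satisfies $\PP(\Delta_n\ge n^{-s})\to1$ for all $s>1/(d_*+2)$.
\item[(iii)] If $q>d/2$, the halving tree with $2^N\asymp n^{d_*/(d_*+2)}$ satisfies $\PP(\Delta_n\le n^{-s})\to1$ for all $s<1/(d_*+2)$.
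\item[(iv)] If $q\ge d/2$, the halving tree with $2^N\asymp\sqrt n$ satisfies $\Delta_n\to0$ in probability. If $q<d/2$ and $g=g_0$, every $q$-tree satisfies $\PP(\Delta_n\ge1/2)\ge(d-2q)/(d-q)$ for all $n$.
\end{itemize}
\end{theorem}

By \eqref{eq:gap}, part (i) excludes the minimax rate for every $q<d$, whereas that rate is attained for $q=d$ \cite{bps}. By (ii) and (iii), the best honest tree behaves as a regular histogram would in dimension $d_*$. At $q=d/2$, uniform consistency is possible but no polynomial rate is.

\subsection{Integrated error}

Integrated errors do not see leaves of negligible volume. A tree could therefore evade subsampling by making infinitesimal cuts until it draws the direction it wants. The following condition rules this out.
\begin{itemize}[leftmargin=3em]
\item[(V)] The tree is independent of the sample, and there is $\kappa>0$, not depending on $n$, such that all its leaves have volume at least $\kappa/n$.
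\end{itemize}
For $p\ge1$, let $c_p$ be the unique solution in $(0,p/2)$ of $c=\theta(p-2c)$, and set
\[
p_*=(d+2)\max(1,c_*),\qquad \bar c_p=\max(1,c_p),\qquad
\mathcal R_p=\EE\int_{[0,1]^d}|\hat g_\cV(x)-g(x)|^p\,dx .
\]

\begin{theorem}\label{th:lp}
\begin{itemize}
\item[(i)] If $p<p_*$, some $q$-tree satisfying \textup{(V)} has $\mathcal R_p\lesssim n^{-p/(d+2)}$.
\item[(ii)] If $p\ge p_*$ and $0<c<\bar c_p$, some $q$-tree satisfying \textup{(V)} has $\mathcal R_p\lesssim n^{-c}$.
\item[(iii)] If $p\ge p_*$ and \textup{(G)} holds, every $q$-tree satisfying \textup{(V)} has $\mathcal R_p\gtrsim n^{-\bar c_p}$. For $p>p_*$, we have $\bar c_p<p/(d+2)$. For $p=p_*$, the bound improves to $\mathcal R_p\gtrsim n^{-p/(d+2)}\log n$.
\end{itemize}
\end{theorem}

The trees in (i) and (ii) do not depend on the law of $(X,Y)$. They use the halving or the trimming rule and stop as soon as $n\lambda(V)h_+(V)^2\le1$, that is, when the standard deviation in the cell overtakes the bias.

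\section{Applications}\label{s:app}

\subsection{CART and random split trees}

Pruning a tree cannot decrease $H(v)$. Moreover, the proof of Theorem \ref{th:sup}(i) applies to any estimator that is constant on leaves which each contain an observation. That bound and the negative half of (iv) thus hold for the trees of Breiman's algorithm, with any impurity criterion, resampling scheme or pruning. With the usual regression default $q=\lfloor d/3\rfloor$ and $d\ge3$, each tree has a leaf spanning the whole range of the first covariate with probability at least $1/2$. Unlike the phenomenon described in \cite{ckt}, this cannot be repaired by forbidding small leaves or unbalanced cuts.

Our results also restrict the scope of Proposition 15 and Theorem 16 of \cite{bps}, which assert a geometric decay of $h_+(\cV_N(x))$ simultaneously for all $x$ under the random-split condition of \cite{wager}. A median tree with an independent uniform direction at each node meets their assumptions. Yet Theorem \ref{th:geo} shows that the simultaneous bound fails for it, by (iii) when $d\ge3$ and by (i) when $d=2$. The argument in \cite{bps} counts the cuts along one branch. It applies to each fixed $x$, and to all $x$ at once when the nodes of a level share their direction.

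In the other direction, Theorem \ref{th:lp}(i) with $q=1$ gives a tree with uniformly random directions, and cuts bounded away from the edges, that is minimax in $L_2$ in every dimension. The random-split condition is therefore compatible with optimal integrated rates.

\subsection{Forests with two candidates}

The elongated cells of independent trees rarely overlap, so averaging can recover what is lost in Theorem \ref{th:sup}. Let $\delta_n=(\log n/n)^{1/(d+2)}$.

\begin{theorem}\label{th:forest}
Let $q\ge2$.
\begin{itemize}
\item[(i)] The halving tree with $2^N\asymp n^{d/(d+2)}$ satisfies $\sup_x\EE[(\hat g_\cV(x)-g(x))^2]\lesssim n^{-2/(d+2)}$.
\item[(ii)] Let $\hat g_M$ be the average of $M=M_n$ independent halving trees with $2^N\asymp\delta_n^{-d}$, all fitted on the same sample. Then $\sup_x|\hat g_M(x)-g(x)|=O_\PP(\delta_n+1/M)$.
\item[(iii)] If moreover $q<d/2$ and $g(x)=x_1$, there is a constant $C$ such that this error is at least $1/(2M)-C\delta_n$ with probability at least $(d-2q)/(d-q)-o(1)$.
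\end{itemize}
\end{theorem}

For $2\le q<d/2$, this forest is therefore minimax in sup-norm if and only if $M\gtrsim(n/\log n)^{1/(d+2)}$, although none of its trees is uniformly consistent. The second candidate matters: for $q=1$ we obtain the centered forest, which is polynomially sub-optimal even with infinitely many trees \cite{klusowski}.

\section{Perspective}\label{s:persp}

Three questions remain. First, we have not identified the sub-polynomial factors in Theorem \ref{th:sup}. At $q=d/2$ they are the whole rate, and Bramson's theorem on critical branching random walks \cite{bramson} suggests the order $1/\log\log n$. Second, for trees that use noisy responses, our bounds only place the optimal uniform exponent between $1/(d_*+2)$ and $1/d_*$. Third, when $g$ depends on a few coordinates, only the corresponding sides need to shrink. It would be useful to know the shape index of that anisotropic control problem.

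\appendix

\section{Proofs for Section \ref{s:geo}}

We use two facts repeatedly. First, suppose that the sample and $\Theta$ are given and that the nodes are examined one at a time, each after its parent, in an order based on what has been revealed so far. Then the candidate set of the next node is independent of the past, so that node is blocked with conditional probability $r$. Second, if a child $V'$ receives a fraction $t$ of the volume of $V$, then
\begin{equation}\label{eq:step}
h_+(V')\ge t\,h_+(V)\ \text{ in all cases},\qquad h_+(V')=h_+(V)\ \text{ if $V$ is blocked}.
\end{equation}

\subsection*{Proof of Proposition \ref{pr:half}}

Fix $x$. Let $m_1\le\dots\le m_d$ be the ordered numbers of cuts received by the $d$ sides of $\cV_N(x)$. Put $Z_k=m_1+\dots+m_k$ and $F_k(N)=2^{-bZ_k/k}$, with $Z_0=0$ and $F_0=1$. Thus $F_1(N)=h_+(\cV_N(x))^b$ and $F_d(N)=2^{-bN/d}$. Each $F_k$ is nonincreasing in $N$. Let
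\begin{equation}\label{eq:rho}
\pi_k=1-\binom{d-k}{q}\Big/\binom dq,\qquad \rho_k=1-\pi_k(1-2^{-b/k}).
\end{equation}

Let $1\le k<d$. Suppose first that $m_k<m_{k+1}$. The candidate set meets the $k$ longest sides with probability $\pi_k$, and in that case $Z_k$ increases by one. The conditional mean of $F_k(N+1)$ is then at most $\rho_kF_k(N)$. If instead $m_k=m_{k+1}$, then $2Z_k=Z_{k-1}+Z_{k+1}$, so that
\[
F_k(N+1)\le F_k(N)=F_{k-1}(N)^{\frac{k-1}{2k}}F_{k+1}(N)^{\frac{k+1}{2k}} .
\]
Combining the two cases with H\"older's inequality gives
\begin{equation}\label{eq:rec}
\EE F_k(N+1)\le\rho_k\,\EE F_k(N)+\big(\EE F_{k-1}(N)\big)^{\frac{k-1}{2k}}\big(\EE F_{k+1}(N)\big)^{\frac{k+1}{2k}} .
\end{equation}

Let $\rho=2^{-c}$. By assumption, $\rho_1=2^{-\theta(b)}<\rho$ and $\rho_d=2^{-b/d}\le\rho$. Lemma \ref{lem:rho} then gives $\rho_k<\rho$ for all $1\le k<d$. Fix $N_0$ and set $A_k=\max_{0\le N\le N_0}\rho^{-N}\EE F_k(N)\in[1,\infty)$. For $1\le k<d$, we have
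\[
A_k\le(\rho-\rho_k)^{-1}A_{k-1}^{\frac{k-1}{2k}}A_{k+1}^{\frac{k+1}{2k}} .
\]
This is trivial if the maximum defining $A_k$ is attained at $N=0$, and follows from \eqref{eq:rec} otherwise. With $B_k=k\log A_k$ and $K=\max_{1\le k<d}k\log(1/(\rho-\rho_k))$, it implies
\[
B_k\le K+\tfrac12(B_{k-1}+B_{k+1}),\qquad B_0=B_d=0 .
\]
The sequence $B_k-Kk(d-k)$ is therefore convex and vanishes at both ends, so it is nonpositive. Hence $A_1\le e^{K(d-1)}$ for every $N_0$. The last claim is the case $b=dc$, since $\chi<1$ on $(0,c_*)$. \qed

\subsection*{Proof of Proposition \ref{pr:trim}}

Follow the branch containing $U$. Given the steps so far, $U$ is uniform in the current cell. Call a step a \emph{trim} if the cut is at position $\alpha$. Each step is a trim with conditional probability at most $r$. A trim leaves $h_+$ unchanged and multiplies $\lambda^{-c}$ by a factor that is at least $1$ and has mean
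\[
\mu=\alpha^{1-c}+(1-\alpha)^{1-c}.
\]
Since $c<1$, we have $\mu\to1$ as $\alpha\to0$. Choose $\alpha$ so small that $r\mu<1$ and that $\Lambda=(1-r)/(1-r\mu)$ satisfies $\Lambda^d2^{-c}<1$. The product of the factors of all trims before the next midpoint cut has conditional mean at most $\Lambda$. Indeed, $(1-r)+r\mu\Lambda=\Lambda$ and $\mu\Lambda\ge1$, so the bound holds by induction when the run of trims is truncated, and then by monotone convergence.

Let $\Gamma_\ell=2^{-d\ell}/v_\ell(U)$, and consider the steps between the cells defining $v_\ell(U)$ and $v_{\ell+1}(U)$. The last one is a midpoint cut. Each midpoint cut among them turns a side longer than $2^{-\ell-1}$ into one of length at most $2^{-\ell-1}$, so there are at most $d$ such cuts. If $\Gamma_\ell\ge2^d$, some side has length at most $2^{-\ell-1}$ from the start, and there are at most $d-1$. Consequently,
\[
\EE\,\Gamma_{\ell+1}^c\le\Lambda^d\big(2^{-c}\,\EE\,\Gamma_\ell^c+2^{dc}\big).
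\]
As $\Gamma_0=1$, the sequence $\EE\,\Gamma_\ell^c$ is bounded. \qed

\subsection*{Proof of Theorem \ref{th:geo}(i)}

Call a node \emph{long} if $h_+>v^s$. A \emph{failure} occurs when a long node is declared a leaf, or when a long node of volume less than $v$ is created. We must show that a failure occurs with probability tending to one. We construct a potential that is large at an intermediate stage, that no rule is likely to decrease, and that ends up small if there is no failure. All constants below depend only on $d$, $q$ and $s$.

\medskip\noindent\emph{Step 1: parameters.} There are $A>0$, $u\in[0,1)$ and $\delta>0$ such that
\begin{equation}\label{eq:tangent}
\theta(b)\le1+A-\delta+ub\quad\text{for all }b\ge0,\qquad\text{and}\qquad\frac{A/d+u}{1+A}<s .
\end{equation}
If $q\le d/2$, then $\theta\le1$, and we take $u=0$ and $A=\delta$ small. If $q>d/2$, let $u=\theta'(dc_*)$ and $A_0=c_*(1-du)-1$, which is nonnegative by Lemma \ref{lem:index}. The tangent to the concave function $\theta$ at $dc_*$ is $b\mapsto1+A_0+ub$, and
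\[
\frac{A_0/d+u}{1+A_0}=\frac1d-\frac{1-du}{d(1+A_0)}=\frac1d\Big(1-\frac1{c_*}\Big)=\frac1{d_*}.
\]
So $A=A_0+\delta$ works for small $\delta$.

By \eqref{eq:tangent}, we can choose $\tau\in(A/(1+A),1)$ such that $s_0:=\tau/d+(1-\tau)u<s$. Let $m=\min(1+r,2^\delta)\in(1,2)$. Choose $t_0\in(0,1/2)$ and then $\eta>0$ so small that
\[
(2t_0)^{-A}\ge2\qquad\text{and}\qquad \omega m>1,\quad\text{where }\ \omega_0=2^{-\eta(\log_2t_0)^2/2},\quad\omega=(1-t_0)^2\omega_0 .
\]
For a cell $V$, define
\[
y=\log_2\frac{\lambda(V)}v,\qquad z=uy-\log_2\frac{h_+(V)}{v^{s_0}},\qquad F(V)=2^{-Ay-\eta z_+^2/2},
\]
where $z_+=\max(z,0)$. As a function of $(\lambda,h_+)$, $F$ is nonincreasing in $\lambda$ and nondecreasing in $h_+$. Also, $F\le1$ when $\lambda\ge v$. The \emph{potential} $W$ of a partition is the sum of $F(V)$ over its cells of volume at least $t_0v$.

\medskip\noindent\emph{Step 2: one cut.} Let $V$ be a long node with $\lambda(V)\ge v$, and put $b=\eta z_+$ and $a=A+ub$. We claim that, unless examining $V$ produces a failure, its children contribute at least $R\,F(V)$ to the potential, where
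\[
R=\begin{cases}\omega\min(2^{1+a},\,2/r)&\text{if $V$ is blocked},\\ \omega\min(2^{1+a-b},\,1)&\text{otherwise.}\end{cases}
\]
We use the inequality $(z+w)_+^2\le z_+^2+2z_+w+w^2$, together with \eqref{eq:step} and the monotonicity of $F$. For a child $V'$ with volume fraction $t\ge t_0$, taking $w=(u-1)\log_2t$ and $w=u\log_2t$ respectively gives
\[
F(V')\ge\omega_0t^{b-a}F(V)\ \text{ in all cases},\qquad F(V')\ge\omega_0t^{-a}F(V)\ \text{ if $V$ is blocked}.
\]
Now let $t\le1/2$ be the smaller of the two fractions.

Suppose that $V$ is blocked. Both children are long, so in the absence of failure both have volume at least $v$ and count in $W$. If $t\ge t_0$, convexity gives $t^{-a}+(1-t)^{-a}\ge2^{1+a}$. If $t<t_0$, monotonicity in $\lambda$ shows that the small child alone contributes at least $\omega_0t_0^{-a}F(V)$, and $t_0^{-a}\ge2^{1+a}$ because $a\ge A$.

Suppose that $V$ is not blocked, and put $k=b-a$. Every child with fraction at least $t_0$ counts in $W$. If $t\ge t_0$, then $t^k+(1-t)^k\ge\min(2^{1-k},1)$. If $t<t_0$, the large child suffices, because $(1-t)^k\ge(1-t_0)^2\min(2^{2-k},1)$, as is seen by separating $k\le2$ from $k>2$. This proves the claim.

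Conditionally on the past, \eqref{eq:tangent} gives
\[
\EE R\ge\omega\min\big(2,\ 1+r,\ 2^{1+a-\theta(b)}\big)\ge\omega m>1,
\]
and $0\le R\le2/r$. Set $\beta=r^2(\omega m-1)/2$. For $0\le\xi\le\beta$,
\begin{equation}\label{eq:super}
\EE e^{-\xi R}\le1-\omega m\,\xi+2\xi^2/r^2\le1-\xi\le e^{-\xi}.
\end{equation}

\medskip\noindent\emph{Step 3: the potential becomes large.} Let $\bar h=v^{\tau/d}$, so that $\bar h>v^s$, and take $v$ so small that $2\bar h<1$. Call a node \emph{large} if $h_+>2\bar h$. Examine all the large nodes, and no others, and suppose that no failure occurs. Every large node has then been cut, and the resulting partition $\mathcal P_0$ consists of cells of volume at most $(2\bar h)^d$. So there are at least $K=\lceil(2\bar h)^{-d}\rceil-1$ large nodes.

The successive indicators of being blocked are independent Bernoulli variables of parameter $r$. (We complete the sequence with independent copies if the examination ends early.) Outside an event of probability at most $e^{-rK/8}$, at least $rK/2$ of the first $K$ equal one.

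A blocked large node has two large children. In the finite tree formed by the large nodes, the nodes with no large child outnumber those with two. Each of the former has a child in $\mathcal P_0$ with $\bar h<h_+\le2\bar h$, by \eqref{eq:step}. Such a child is long, hence has volume at least $v$, and it satisfies
\[
y\le d+(1-\tau)\log_2(1/v),\qquad z\le d .
\]
Thus, outside an event of probability $e^{-rK/8}$, either a failure has occurred or the potential of $\mathcal P_0$ is at least
\[
w(v):=\frac{rK}2\,2^{-Ad-\eta d^2/2}\,v^{A(1-\tau)}\asymp v^{-(\tau-A(1-\tau))}.
\]
Since $\tau>A/(1+A)$, we have $w(v)\to\infty$.

\medskip\noindent\emph{Step 4: conclusion.} Starting from $\mathcal P_0$, examine the remaining long nodes one at a time, until none is left or a failure occurs. Let $W_i$ be the potential after $i$ steps. Define $Q_i=e^{-\beta W_i}$ if no failure has occurred so far, and $Q_i=0$ otherwise. By Step 2, examining $V$ gives $Q_{i+1}\le Q_i\,e^{-\beta F(V)(R-1)}$. By \eqref{eq:super} with $\xi=\beta F(V)\le\beta$, the process $(Q_i)$ is a supermartingale. It ends after a bounded number of steps, so its final value satisfies
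\[
\EE Q_{\rm end}\le\EE Q_0\le e^{-rK/8}+e^{-\beta w(v)}\longrightarrow0 .
\]
If no failure ever occurs, all the final cells have $h_+\le v^s$. At most $1/(t_0v)$ of them count in the potential, and each of those has $y\ge\log_2t_0$ and $z\ge\log_2t_0+(s-s_0)\log_2(1/v)$. For small $v$, it follows that
\[
W_{\rm end}\le t_0^{-1-A}\,v^{-1}\,2^{-\frac\eta2\left(\log_2t_0+(s-s_0)\log_2(1/v)\right)^2}\le1 .
\]
Therefore $\PP(\text{no failure})\le e^\beta\,\EE Q_{\rm end}\to0$. \qed

\subsection*{Proof of Theorem \ref{th:geo}(ii) and (iii)}

Let $q>d/2$ and $1<c<c_*$. The cells of depth $N$ have volume $2^{-N}$, so Proposition \ref{pr:half} gives
\[
\EE\sup_xh_+(\cV_N(x))^{dc}\le2^N\,\EE\,h_+(\cV_N(U))^{dc}\lesssim2^{-(c-1)N}.
\]
For $c$ close to $c_*$, we have $(c-1)/(dc)>s$. Markov's inequality yields the rate in (ii).

For a coordinate $j$, give a node two offspring if its candidate set avoids $j$, and none otherwise. This defines a Galton--Watson process of mean $2r$. If $q<d/2$, it survives with probability $(2r-1)/r=(d-2q)/(d-q)$. An infinite branch avoiding $j=1$ passes through a leaf of the $q$-tree, which proves (iii).

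If $q\ge d/2$, then almost surely these processes die out for every $j$ and every starting node. Suppose that $\sup_xh_+(\cV_N(x))$ does not tend to zero. By K\"onig's lemma, there is an infinite branch along which the set $J$ of coordinates cut finitely often is nonempty. Far enough along this branch, no side in $J$ is cut, although each of them is longer than every side outside $J$. Under the halving rule, the candidate sets must then all avoid $J$, a contradiction. \qed

\section{Proofs for Section \ref{s:rates}}

\subsection*{Proof of Theorem \ref{th:sup}}

When $g=g_0$, we have $\Delta_n\ge h_+(V)/2$ for every leaf $V$, because $\hat g_\cV$ is constant on $V$. We also have $\Delta_n\ge1$ if some leaf contains no observation. In (i) and (ii), we may therefore restrict attention to the event that no leaf is empty.

(i) Take $1/d_*<s'<s$ and $v=1/n$. By Theorem \ref{th:geo}(i), with probability tending to one, there is a node $V$ with $h_+(V)>n^{-s'}$ that is a leaf or has volume less than $1/n$. On the event of Lemma \ref{lem:stat}(a), $V$ is a union of at most $C\log n$ leaves. These cover a segment parallel to the longest side of $V$ and of the same length. One of them thus has $h_+\ge n^{-s'}/(C\log n)$, which exceeds $2n^{-s}$ for large $n$.

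(ii) Take $v=n^{-d_*/(d_*+2)}$ and $1/d_*<s'<s(d_*+2)/d_*$. With probability tending to one, either some leaf has $h_+>v^{s'}\ge2n^{-s}$, and we are done, or some leaf has volume less than $v$. On the event of Lemma \ref{lem:stat}(a), the first such leaf contains $k\lesssim n^{2/(d_*+2)}$ observations. Let $x$ be its center. By honesty, given the covariates and the tree, $\hat g_\cV(x)$ is Gaussian with variance $\sigma^2/k$. The conditional probability that $|\hat g_\cV(x)-g(x)|<n^{-s}$ is then at most $n^{-s}\sqrt k/\sigma$, which tends to zero.

(iii) and (iv) By Lemma \ref{lem:stat}(b), with probability tending to one, the halving tree satisfies
\[
\Delta_n\lesssim(2^N\log n/n)^{1/2}+\sup_xh_+(\cV_N(x)).
\]
The positive statements follow from Theorem \ref{th:geo}(ii), and the negative one from Theorem \ref{th:geo}(iii). \qed

\subsection*{Proof of Theorem \ref{th:lp}}

The function $c\mapsto\theta(p-2c)-c$ is decreasing, and at $c=p/(d+2)$ it equals $-\log_2\chi(c)$. Hence $c_p-p/(d+2)$ has the sign of $c_*-p/(d+2)$. It follows that $\bar c_p=p/(d+2)$ for $p=p_*$, and that $\bar c_p<p/(d+2)$ for $p>p_*$.

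\medskip\noindent\emph{Upper bounds.} Let $0<c\le b/d$ with $c<\max(1,\theta(b))$. If $c<1$, use the trimming rule of Proposition \ref{pr:trim}. Otherwise use the halving rule and put $\alpha=1/2$. In both cases,
\begin{equation}\label{eq:tail}
\PP(v_\ell(U)<v)\lesssim v^c2^{b\ell}\qquad\text{for all }v>0,\ \ell\ge0 .
\end{equation}
For the trimming rule, this is Markov's inequality. For the halving rule and $v\le1$, the event implies $h_+(\cV_N(U))>2^{-\ell}$ with $N=\lfloor\log_2(1/v)\rfloor$, and Proposition \ref{pr:half} applies.

Let $n\ge2$, and stop at the first nodes with $n\lambda h_+^2\le1$. The parent of a leaf has volume greater than $1/n$, so (V) holds with $\kappa=\alpha$, and the depth is bounded. Put $S=(n\lambda(\cV(U)))^{-1/2}\in[n^{-1/2},\alpha^{-1/2}]$. Since $h_+(\cV(U))\le S$, Lemma \ref{lem:stat}(c) gives $\mathcal R_p\lesssim\EE S^p$.

Suppose that $v_\ell(U)\ge4^\ell/n$, and let $V$ be the parent of $\cV(U)$. If $h_+(V)>2^{-\ell}$, then $\lambda(V)\ge v_\ell(U)$. Otherwise $n\lambda(V)>h_+(V)^{-2}\ge4^\ell$. In both cases $\lambda(V)\ge4^\ell/n$, whence $S\le\alpha^{-1/2}2^{-\ell}$. By \eqref{eq:tail},
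\[
\PP(S>t)\lesssim n^{-c}\,t^{-(b+2c)}\qquad\text{for all }t>0 .
\]

For (i), choose $p/(d+2)<c<\max(1,c_*)$ and $b=dc$. Then $\PP(n^{1/(d+2)}S>t)\lesssim t^{-(d+2)c}$, so $\EE S^p\lesssim n^{-p/(d+2)}$. For (ii), choose $b=p-2c$. We have $c\le b/d$ because $c<p/(d+2)$, and $c<\max(1,\theta(b))$ because $c<\bar c_p$. Integrating the tail gives $\EE S^p\lesssim n^{-c}\log n$. The logarithm is removed by starting from a slightly larger $c$.

\medskip\noindent\emph{Lower bounds.} Let $p\ge p_*$, $c=\bar c_p\ge1$ and $b=p-2c$. Then $b\ge dc$ and $\theta(b)\le c$. Condition on the tree, and let $V$ be a leaf containing $n_V$ observations. Integrating first along the longest side shows that $\int_V|a-g_0|^p\gtrsim\lambda(V)h_+(V)^p$, uniformly over constants $a$. Moreover, (G), Jensen's inequality and (V) give, for $x\in V$,
\[
\EE|\hat g_\cV(x)-g_0(x)|^p\gtrsim\EE(1+n_V)^{-p/2}\ge(1+nf_+\lambda(V))^{-p/2}\gtrsim(n\lambda(V))^{-p/2}.
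\]
As $\max(h_+,(n\lambda)^{-1/2})^p\ge h_+^b(n\lambda)^{-c}$, we obtain
\begin{equation}\label{eq:risk}
\mathcal R_p\gtrsim\EE\,h_+(\cV(U))^p\qquad\text{and}\qquad\mathcal R_p\gtrsim n^{-c}\,\EE\sum_{\text{leaves}}\varphi(V),\quad\text{where }\varphi=\lambda^{1-c}h_+^b .
\end{equation}

For an internal node $V$, let $R_V$ be the sum of $\varphi$ over its two children, divided by $\varphi(V)$. For a leaf, let $R_V=2^c$. Let $R_V^0=2^c$ if $V$ is blocked, and $R_V^0=2^{c-b}$ otherwise. The functions $t^{1-c}$ and $t^{1-c+b}$ are convex, so \eqref{eq:step} gives $R_V\ge R_V^0$. The conditional mean of $R_V^0$ is $\mu=2^{c-\theta(b)}\ge1$. Telescoping over the tree, we find
\begin{equation}\label{eq:tele}
2^c\,\EE\sum_{\text{leaves}}\varphi(V)=1+\EE\sum_{\text{nodes}}\varphi(V)(R_V-1)=1+\EE\sum_{\text{nodes}}\varphi(V)\big[(\mu-1)+(R_V-R_V^0)\big].
\end{equation}
For fixed $n$, all these sums are bounded, thanks to (V). The right-hand side is at least $1$, so $\mathcal R_p\gtrsim n^{-c}$.

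Now let $p=p_*$. Then $b=dc$ and $\varphi=\lambda\gamma^c\ge\lambda$. Put
\[
E_1=\EE\sum_{\text{nodes}}\lambda(V),\qquad E_2=\EE\sum_{\text{nodes}}\lambda(V)(R_V-R_V^0).
\]
The quantity \eqref{eq:tele} is at least $(\mu-1)E_1+E_2$. For an internal node $V$ with children $V'$ and $V''$, concavity of the logarithm gives
\[
\lambda(V)\log R_V\ge c\,\big[\lambda(V')\log\gamma(V')+\lambda(V'')\log\gamma(V'')-\lambda(V)\log\gamma(V)\big].
\]
Since $\gamma\ge1$, with equality at the root, summing shows that $\sum_{\text{nodes}}\lambda(V)\log R_V\ge0$. On the other hand, $\log R_V\le\log R_V^0+2^b(R_V-R_V^0)$, and $\log R_V^0$ has conditional mean $-c(q-1)\log2$. Therefore $2^bE_2\ge c(q-1)(\log2)E_1$. If $q=1$, we have instead $\mu=\chi(c)>1$. In either case, $\mathcal R_p\gtrsim n^{-c}E_1$.

Finally, cutting $V$ increases the entropy $\sum\lambda\log_2(1/\lambda)$ of the partition by at most $\lambda(V)$. Using $\lambda\le h_+$ and Jensen's inequality,
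\[
E_1\ge\EE\log_2\frac1{\lambda(\cV(U))}\ge-\frac1p\log_2\EE\,h_+(\cV(U))^p .
\]
By \eqref{eq:risk}, for large $n$, either $\mathcal R_p\ge n^{-1/2}$ or $E_1\gtrsim\log n$. Both alternatives give $\mathcal R_p\gtrsim n^{-c}\log n$. \qed

\section{Proofs for Section \ref{s:app}}

\subsection*{Proof of Theorem \ref{th:forest}}

For $q\ge2$, we have $\theta(2)=-\log_2(1-3q/(4d))\ge3/(2d\log2)>2/d$. Proposition \ref{pr:half} with $b=2$ and $c=2/d$ gives
\begin{equation}\label{eq:two}
\sup_x\EE\,h_+(\cV_N(x))^2\lesssim2^{-2N/d}.
\end{equation}
Part (i) now follows from Lemma \ref{lem:stat}(c).

(ii) Let $h^{(i)}(x)$ be the longest side of the leaf containing $x$ in the $i$-th tree. By Lemma \ref{lem:stat}(b), it suffices to prove that
\[
\EE\sup_x\sum_{i\le M}h^{(i)}(x)\lesssim1+M2^{-N/d}.
\]
By dividing the trees into groups, we may assume that $M\le\lceil2^{N/d}\rceil$. Fix $x$ and let $K=d(d+2)$. By \eqref{eq:two}, the probability that $h^{(i)}(x)>1/N$ for at least $K$ indices is $\lesssim(MN^22^{-2N/d})^K\lesssim N^{2K}2^{-(d+2)N}$. Let $T$ be the sum of those $h^{(i)}(x)$ that are at most $1/N$. Since $e^t\le1+2t$ on $[0,1]$,
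\[
\EE e^{NT}\le\exp\big(2NM\,\EE h^{(1)}(x)\big)\le e^{C_1N}
\]
for some constant $C_1$. Hence $\PP(T>C_1+d+2)\le e^{-(d+2)N}$. The functions $h^{(i)}$ are constant on each of the $2^{dN}$ dyadic cubes of side $2^{-N}$. By a union bound, the supremum exceeds $K+C_1+d+2$ with probability $\lesssim2^{-N}$. It never exceeds $M\le2^N$, so its mean is bounded.

(iii) On the event of Lemma \ref{lem:stat}(b), all the trees take values in $[-C\delta_n,1+C\delta_n]$. On the event of Theorem \ref{th:geo}(iii), the first tree takes the same value at two points $x$ and $x'$ with $x_1=0$ and $x_1'=1$. Then $\hat g_M(x')-\hat g_M(x)\le1-1/M+2C\delta_n$, while $g(x')-g(x)=1$. \qed

\section{Auxiliary lemmas}

\begin{lemma}\label{lem:index}
If $q\le d/2$, then $c_*<1$. If $d/2<q<d$, then $c_*\ge1+1/d$, $d_*>d+2$, and $u=\theta'(dc_*)$ satisfies $du\le1-1/c_*$.
\end{lemma}

\begin{proof}
If $q\le d/2$, then $\chi(c)>2r\ge1$ for all $c\ge1$. Now let $d/2<q<d$, so that $d\ge3$ and $1/d\le r\le(d-1)/(2d)$. Using $(d+1)2^{-d-1}\le1/4$, we get
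\[
r+(1-r)2^{-d-1}\le\frac{d-1}{2d}+\frac{d+1}{2d}\,2^{-d-1}\le\frac12-\frac3{8d}\le\frac12-\frac{\log2}{2d}\le2^{-1-1/d}.
\]
This says that $\chi(1+1/d)\le1$, so $c_*\ge1+1/d$. Next, $r2^{c_*}<1$ gives $c_*-1<\log_2(d/2)<d/2$. Hence $d_*-d=d/(c_*-1)>2$.

For the last claim, note that $du=q2^{-(d-1)c_*}$ and $1-1/c_*\ge1/(d+1)$. If $d\ge5$, then $du\le(d-1)2^{-d+1/d}\le1/(d+1)$. If $d=4$, then $q=3$ and $\chi(\log_23)=7/9<1$, so $2^{c_*}>3$ and $du<1/9<1/5$. If $d=3$, then $q=2$ and $2^{c_*}=1+\sqrt3$, so $c_*>7/5$ and $du=2-\sqrt3<2/7<1-1/c_*$.
\end{proof}

\begin{lemma}\label{lem:rho}
For $b>0$ and $1<k<d$, the numbers in \eqref{eq:rho} satisfy $\rho_k<\max(\rho_1,\rho_d)$.
\end{lemma}

\begin{proof}
Let $P(k)=\prod_{i=0}^{q-1}(1-k/(d-i))$ and $k_0=d-q+1$. Extend $\pi_k$ to real $k>0$ by setting $\pi(k)=1-P(k)$ for $k\le k_0$ and $\pi(k)=1$ for $k>k_0$. By Rolle's theorem, $-P'(k)=C\prod_{i=1}^{q-1}(1-k/\zeta_i)$ with $C>0$ and all $\zeta_i>k_0$. Thus $y\mapsto\pi(e^y)$ is the distribution function of the density $Ce^y\prod_i(1-e^y/\zeta_i)$ on $(-\infty,\log k_0)$. This density is log-concave, and the distribution function of a log-concave density is log-concave \cite{prekopa}.

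Next, $y\mapsto\log(1-2^{-be^{-y}})$ has derivative $-w/(e^w-1)$, where $w=be^{-y}\log2$. This derivative is strictly decreasing in $y$. Therefore $\log(1-\rho_k)$ is a strictly concave function of $\log k$, and its minimum over $1\le k\le d$ can only be attained at an endpoint.
\end{proof}

\begin{lemma}\label{lem:stat}
Let $n_V$ be the number of covariates in $V$. There is a constant $C$ such that the following hold.
\begin{itemize}
\item[(a)] With probability tending to one, $n_V\le C(n\lambda(V)+\log n)$ for all hyper-rectangles $V$.
\item[(b)] Suppose that $2^N\log n/n\to0$. With probability tending to one, every product $V$ of dyadic intervals with $\lambda(V)=2^{-N}$ has $n_V\ge1$, and the average of the noise over $V$ is at most $C(2^N\log n/n)^{1/2}$ in absolute value.
\item[(c)] Let $p\ge1$. For a deterministic partition into hyper-rectangles and any $x$, with $V=\cV(x)$,
\[
\EE|\hat g_\cV(x)-g(x)|^p\lesssim h_+(V)^p+(n\lambda(V))^{-p/2}.
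\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Hyper-rectangles have VC dimension $2d$. The relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{bbl} states that, with probability at least $1-\delta$, all of them satisfy $n_V-n\PP(X\in V)\le2\sqrt{n_V\Lambda}$, where $\Lambda=\log(4(2n+1)^{2d}/\delta)$. This implies $n_V\le2nf_+\lambda(V)+4\Lambda$. Take $\delta=1/n$.

(b) There are at most $(N+1)^d2^N$ such sets, a number bounded by a power of $n$. By Chernoff's bound, each has $n_V\ge nf_-2^{-N}/2$ outside an event of probability $\exp(-nf_-2^{-N}/8)$. Given the covariates, its noise average is sub-Gaussian with parameter $\sigma^2/n_V$. A union bound concludes.

(c) If $n_V\ge1$, the bias is at most $L\sqrt d\,h_+(V)$, and the noise average has conditional $p$-th moment $\lesssim n_V^{-p/2}$. If $n_V=0$, the error is at most $\sup|g|$. The left-hand side is thus $\lesssim h_+(V)^p+\EE(1+n_V)^{-p/2}$. With $\nu=\EE n_V\ge nf_-\lambda(V)$, Chernoff's bound gives $\EE(1+n_V)^{-p/2}\le(\nu/2)^{-p/2}+e^{-\nu/8}\lesssim\nu^{-p/2}$.
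\end{proof}

\end{document}
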